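\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\KL}[2]{\mathrm{KL}(#1\,|\,#2)}
\newcommand{\Wass}{\mathscr W}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}

\title{Convergence of the Min-Max Gradient Flow to the Optimal Transport Plan at Finite Timescale Separation}
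\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conger, Hoffmann, Baptista and Mazumdar proposed a min-max gradient flow for optimal transport, in which a coupling descends a KL-penalized cost while the penalty weight ascends. Their convergence theorem concerns infinite timescale separation, where the coupling is an exact minimizer at each instant. We prove convergence of the flow itself. For the quadratic cost on the torus, in every dimension and for arbitrary smooth positive marginals, the flow started from a diagonal coupling exists globally and converges to the unregularized optimal plan, provided the timescale ratio and the initial weight lie below a fixed threshold. The Wasserstein error has exact order $t^{-1/3}$. The weight equals $(3\sigma^2t/2)^{1/3}+O(1)$, where $\sigma^2$ is the total variance of the Kantorovich potentials; the previous bound was $O(\sqrt t)$.
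\end{abstract}

\noindent\textbf{Keywords.} optimal transport, Wasserstein gradient flow, min-max, singular perturbation

\section{Introduction}

Computing an optimal coupling of two probability measures $\mu$ and $\nu$ is a basic task in sampling and numerical analysis. Particle methods cannot easily maintain the marginal constraints, so it is natural to replace the constraints by a penalty and to work with
\begin{equation}\label{eq:E}
E(\rho,\Lambda)=\iint c\,\d\rho+\Lambda K(\rho),\qquad K(\rho)=\KL{\rho_1}{\mu}+\KL{\rho_2}{\nu}.
\end{equation}
Here $c$ is the transport cost and $\rho$ is a probability measure with marginals $\rho_1,\rho_2$. Conger, Hoffmann, Baptista and Mazumdar \cite{CHBM} treat the weight $\Lambda$ as a maximizing player. This leads to the min-max gradient flow
\begin{equation}\label{eq:flow}
\beta\,\partial_t\rho=\dv\Big(\rho\,\nabla\Big[c+\Lambda\log\frac{\rho_1}{\mu}+\Lambda\log\frac{\rho_2}{\nu}\Big]\Big),\qquad \dot\Lambda=K(\rho),
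\end{equation}
where $\beta>0$ is the ratio of the two timescales.

The main result of \cite{CHBM} (Theorem 3.10 and Corollary 3.14 there) is about the formal limit $\beta=0$, in which the first equation is replaced by exact minimization of $E(\cdot,\Lambda)$. It states that the minimizers converge to an optimal plan, without a rate, and that $\Lambda(t)=O(\sqrt t)$. That \eqref{eq:flow} behaves similarly for small positive $\beta$ is stated there as an expectation. For frozen $\Lambda$, the first equation is due to Liu, Sun and Zha \cite{LSZ}, who left its convergence open. One might hope to settle both questions with the displacement convexity asserted in \cite[Theorem 3.2]{CHBM}. However, that assertion does not hold, and some solutions of \eqref{eq:flow} fail to approach the optimal plan for every $\beta$ (Section~\ref{sec:disc}). A convergence proof must therefore use the initial condition.

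Several other evolutions on couplings have been studied. The dynamics in \cite{CLP,CMMS,SZ} use an entropy of the joint law, and their convergence theorems for the regularized problem give regularized plans. Deterministic flows with exact marginals include \cite{AHT,SMG}. The result closest to ours in technique is that of Nguyen and Nguyen \cite{NN}, who prove Sobolev stability of optimal maps under the Angenent--Haker--Tannenbaum flow for initial data near the optimum. Parabolic Monge--Amp\`ere flows \cite{KSW} and the Knothe-to-Brenier continuation \cite{CGS,Bon} reach the optimal map from explicit data. They evolve a potential, so a gradient structure of the map is built in, whereas \eqref{eq:flow} imposes no such structure. The static problem of minimizing \eqref{eq:E} is an entropy-transport problem \cite{LMS}. Its regularity for fixed $\Lambda$ is treated in \cite{GGV} and its Gaussian case in \cite{YZ}. We know of no earlier existence or convergence theorem for \eqref{eq:flow} with $\beta>0$.

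\medskip
\noindent\textbf{Contributions:}
Our main result, Theorem~\ref{thm:main}, removes the assumption of infinite timescale separation for the quadratic cost on the torus. Start from any diagonal coupling with a smooth positive marginal, such as the initialization of \cite{CHBM} without its added noise. If $\beta$ and $\Lambda(0)$ are below a threshold, then \eqref{eq:flow} has a global solution which converges to the optimal plan $\rho^*$, and
\[
\Wass(\rho(t),\rho^*)\asymp t^{-1/3},\qquad \Lambda(t)=\big(\tfrac32\sigma^2t\big)^{1/3}+O(1).
\]
The marginals need not be close to each other, and the initial coupling need not be close to $\rho^*$. We also justify the limit $\beta\to0$ and prove local convergence for every $\beta>0$. As a complement, Proposition~\ref{prop:general} treats $\beta=0$ for general costs on Euclidean space.

The strategy is that of Tikhonov's theorem on an infinite interval \cite{Hop}: the solution follows the curve of minimizers, which joins a diagonal coupling at $\Lambda=0$ to $\rho^*$ at $\Lambda=\infty$. The equation is singular at both ends of this curve. The main step is a nonlinear stability estimate that is uniform over all $\Lambda\in(0,\infty)$. Its $\Lambda$-weighted energy is modelled on those used for low Mach number limits \cite{KM}.

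\section{Problem Setup}

\subsection{Notation}
Let $\T^d=\R^d/\mathbb Z^d$, and let $\Wass$ be the Wasserstein-2 distance. We identify measures on $\T^d$ with their densities. A map $T$ of $\T^d$ is a map of $\R^d$ with $T-\id$ periodic; it is a diffeomorphism if $\det DT>0$. We write $|T-\id|_\infty=\max_{x,i}|T_i(x)-x_i|$ and $\dv_q a=q^{-1}\dv(qa)$ for a positive density $q$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

\subsection{Sobolev Estimates}
Fix an integer $s>d/2+2$, so that $H^{s-1}(\T^d)$ is an algebra embedded in $C^1$. We use Moser's product and composition inequalities and the following standard consequences \cite{Tay,IKT}. For $|\alpha|\le s$,
\begin{equation}\label{eq:comm}
\norm{\partial^\alpha(a\cdot\nabla F)-a\cdot\nabla\partial^\alpha F}_{L^2}\le C\norm a_{H^s}\norm F_{H^s}.
\end{equation}
If $\theta$ is a diffeomorphism with $\norm{\theta-\id}_{H^s}$ and $1/\det D\theta$ bounded, then $\norm{F\circ\theta}_{H^j}\asymp\norm F_{H^j}$ for $0\le j\le s$, and
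\begin{equation}\label{eq:comp}
\norm{\theta^{-1}-\id}_{H^s}\le C\norm{\theta-\id}_{H^s},\qquad
\norm{\partial^\alpha(F\circ\theta)-(\partial^\alpha F)\circ\theta}_{L^2}\le C\norm{\theta-\id}_{H^s}\norm F_{H^s}.
\end{equation}

\subsection{Optimal Transport Problem}
Let $c(x,y)=\frac12\operatorname{dist}(x,y)^2$ on $\T^d$. We use the periodic form of Caffarelli's regularity theorem \cite{CE}. If two probability densities are positive and of class $C^{n,a}$, with $n\ge0$ and $0<a<1$, then their Kantorovich potentials $\varphi,\psi$ are unique up to constants and belong to $C^{n+2,a'}$ for some $a'>0$. Moreover $I-D^2\varphi\succ0$, and the unique optimal plan is induced by the diffeomorphism $\id-\nabla\varphi$.

For the pair $\mu,\nu$, we denote the optimal cost, map and plan by $c^*,T^*,\rho^*$. We let $\varphi^*,\psi^*$ be the potentials, shifted to have mean zero under $\mu$ and $\nu$ respectively, and set
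\[
\sigma^2=\int(\varphi^*)^2\,\d\mu+\int(\psi^*)^2\,\d\nu .
\]
A minimizer $b[\Lambda]$ of $E(\cdot,\Lambda)$ is called a \emph{best response}. With $V(\Lambda)=K(b[\Lambda])$, the best-response dynamics of \cite{CHBM} are $\dot\Lambda=V(\Lambda)$. For any cost, and for bounded $\varphi,\psi$ with $\varphi(x)+\psi(y)\le c(x,y)$, Gibbs' variational principle gives
\begin{equation}\label{eq:gibbs}
E(\rho,\Lambda)\ge J_\Lambda(\varphi,\psi):=-\Lambda\log\int e^{-\varphi/\Lambda}\d\mu-\Lambda\log\int e^{-\psi/\Lambda}\d\nu .
\end{equation}
Equality holds exactly when $\rho$ is concentrated on $\{\varphi+\psi=c\}$, $\rho_1\propto e^{-\varphi/\Lambda}\mu$ and $\rho_2\propto e^{-\psi/\Lambda}\nu$.

\subsection{Graph Solutions}
\begin{definition}[Graph state]
A \emph{graph state} is a triple $(T,\rho_1,\rho_2)$ of a map and two probability densities such that $T-\id,\log\rho_i\in H^s$, $\det DT>0$, $|T-\id|_\infty<\frac12$ and $T_\#\rho_1=\rho_2$. We identify it with the coupling $\rho=(\id,T)_\#\rho_1$. It is \emph{$L$-regular} if $DT$ is symmetric and
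\[
DT\succeq L^{-1}I,\qquad |T-\id|_\infty\le\tfrac12-L^{-1},\qquad \norm{T-\id}_{C^{s+3}}+\textstyle\sum_i\norm{\log\rho_i}_{C^{s+3}}\le L .
\]
\end{definition}
The velocities of a graph state at weight $\Lambda$ are
\begin{equation}\label{eq:vel}
u=T-\id-\Lambda\nabla\log\frac{\rho_1}{\mu},\qquad w=T^{-1}-\id-\Lambda\nabla\log\frac{\rho_2}{\nu}.
\end{equation}
We use the fast time $\tau=t/\beta$, and a prime denotes $\d/\d\tau$. A \emph{graph solution} is a curve of graph states with $T-\id\in C_\tau H^s$ and $\log\rho_i\in C_\tau H^s\cap L^2_\tau H^{s+1}$ locally in time, together with a positive function $\Lambda\in C^1$, such that
\begin{equation}\label{eq:fast}
\begin{gathered}
\partial_\tau\rho_1+\dv(\rho_1u)=0,\qquad \partial_\tau\rho_2+\dv(\rho_2w)=0,\\
\partial_\tau T+(u\cdot\nabla)T=w\circ T,\qquad \Lambda'=\beta K(\rho).
\end{gathered}
\end{equation}
If $X'=u(X)$ and $Y=T(X)$, then $Y'=w(Y)$. The cost is smooth near the graph, and $(u(X),w(Y))$ is minus the gradient of the bracket in \eqref{eq:flow}. Hence a graph solution solves \eqref{eq:flow} in the sense of distributions. Setting $\beta=0$ in \eqref{eq:fast} gives the flow of \cite{LSZ} with frozen weight.

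\section{Results}

The following assumption is in force in Sections~\ref{sec:local}--\ref{sec:long}. Constants may depend on $\mu,\nu,d,s$ without further mention.

\begin{assumption}[Smooth periodic data]\label{as:data}
The cost is $\frac12\operatorname{dist}^2$ on $\T^d$, $d\ge1$, and $\mu\ne\nu$ are smooth positive probability densities.
\end{assumption}

Since $\mu\neq\nu$, we have $\varphi^*\not\equiv0$ and $\sigma>0$. We put $\ell=\frac12\log(\nu/\mu)$ and let $m_*$ be the probability density proportional to $\sqrt{\mu\nu}$.

\subsection{Local Well-Posedness}\label{sec:local}

\begin{lemma}[Local existence]\label{lem:local}
Let $\beta\ge0$. For every initial graph state and every $\Lambda_0>0$, system \eqref{eq:fast} has a unique graph solution on some interval $[0,\tau_0]$. The time $\tau_0$ is bounded below in terms of $\beta$ and upper bounds for the initial values of $\Lambda^{\pm1}$, $\norm{T-\id}_{H^s}$, $\norm{\log\rho_i}_{H^s}$, $1/\det DT$ and $(\frac12-|T-\id|_\infty)^{-1}$.
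\end{lemma}

\begin{proof}
Let $T_0$ be the initial map. Let $\mathcal B$ be the set of curves $(T,\Lambda)\in C([0,\tau_0];L^2\times\R)$ with
\[
\norm{T-\id}_{H^s}\le2\norm{T_0-\id}_{H^s}+1,\qquad \norm{T-T_0}_{C^1}\le\eta,\qquad \Lambda_0\le\Lambda\le2\Lambda_0 .
\]
Here $\eta$ is so small that $\det DT$ and $\frac12-|T-\id|_\infty$ stay bounded below. The set $\mathcal B$ is complete.

Given $(T,\Lambda)\in\mathcal B$, the first equation of \eqref{eq:fast} is the linear parabolic equation
\[
\partial_\tau\rho_1=\Lambda\Delta\rho_1-\dv\big(\rho_1(T-\id+\Lambda\nabla\log\mu)\big).
\]
The second has the same form, with $T^{-1}$ and $\nu$. Both drifts are bounded in $H^s$. The $H^s$ energy estimate and the maximum principle therefore bound $\log\rho_i$ in $C_\tau H^s\cap L^2_\tau H^{s+1}$, uniformly for $\tau_0\le1$. Thus $u$ and $w\circ T$ are $O(\sqrt{\tau_0})$ in $L^1_\tau H^s$.

Now solve $\partial_\tau\hat T+(u\cdot\nabla)\hat T=w\circ T$ and $\hat\Lambda'=\beta(\KL{\rho_1}\mu+\KL{\rho_2}\nu)$ with data $(T_0,\Lambda_0)$. By \eqref{eq:comm}, $\hat T-\id\in C_\tau H^s$ and
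\[
\norm{\hat T-\id}_{H^s}\le e^{C\sqrt{\tau_0}}\big(\norm{T_0-\id}_{H^s}+C\sqrt{\tau_0}\big),\qquad \norm{\hat T-T_0}_{H^{s-1}}\le C\sqrt{\tau_0}.
\]
So $(\hat T,\hat\Lambda)\in\mathcal B$ for small $\tau_0$.

Take two inputs at distance $\epsilon$. Their inverse maps differ by $O(\epsilon)$ in $L^2$. By the $L^2$ energy estimate, the densities differ by $O(\epsilon)$ in $C_\tau L^2\cap L^2_\tau H^1$. Since $w$ is bounded in $C^1$, the fields $u$ and $w\circ T$ differ by $O(\epsilon)$ in $L^2_\tau L^2$. The outputs are then at distance at most $C\sqrt{\tau_0}\,\epsilon$. For small $\tau_0$ this gives a unique fixed point, and the same estimate gives uniqueness of graph solutions. Finally, $T_\#\rho_1$ and $\rho_2$ solve the same continuity equation with Lipschitz velocity $w$, so they coincide.
\end{proof}

\subsection{Regularity of the Best Response}

\begin{lemma}[Best-response curve]\label{lem:br}
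For each $\Lambda>0$ the best response is unique. It is a smooth graph state $(T_\Lambda,b_1[\Lambda],b_2[\Lambda])$ whose velocities \eqref{eq:vel} vanish, and it is $L$-regular with $L$ independent of $\Lambda$. It is continuously differentiable in $\Lambda$, and the following hold in $C^{s+3}$:
\begin{enumerate}[(i)]
\item $\partial_\Lambda T_\Lambda$ and $\partial_\Lambda\log b_i$ are $O((1+\Lambda)^{-2})$ on $(0,\infty)$.
\item As $\Lambda\to0$, $T_\Lambda=\id+O(\Lambda)$ and $\log b_i=\log m_*+O(\Lambda)$.
\item As $\Lambda\to\infty$, $T_\Lambda=T^*+O(\Lambda^{-1})$ and
\[
\log(b_1/\mu)=-\varphi^*/\Lambda+O(\Lambda^{-2}),\qquad \log(b_2/\nu)=-\psi^*/\Lambda+O(\Lambda^{-2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=1/\Lambda\in[0,\infty)$. For a periodic function $p$ with $I+D^2p\succ0$ and a constant $q$, consider
\begin{equation}\label{eq:MA}
\log\det(I+D^2p)+\log\nu(\id+\nabla p)-\log\mu=\varepsilon\big(2p+\tfrac12|\nabla p|^2\big)+q .
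\end{equation}

\emph{Step 1: a smooth solution of \eqref{eq:MA} gives the best response.}
Set $T=\id+\nabla p$, $\varphi=-p$ and $\psi(y)=\min_{x\in\R^d}\{\frac12|x-y|^2+p(x)\}$. By strict convexity the only minimizer is $x=T^{-1}(y)$. Hence $\varphi+\psi\le c$ with equality exactly on the graph of $T$, and
\[
\psi\circ T=p+\tfrac12|\nabla p|^2,\qquad \nabla\psi=\id-T^{-1}.
\]
Comparing $x$ with $x\pm e_i$ gives $|T-\id|_\infty<\frac12$. Equation \eqref{eq:MA} says that $T$ pushes $b_1\propto e^{-\varepsilon\varphi}\mu$ to $b_2\propto e^{-\varepsilon\psi}\nu$. For $\varepsilon>0$, the equality case of \eqref{eq:gibbs} shows that $(\id,T)_\#b_1$ is the unique best response, and its velocities vanish. For $\varepsilon=0$ it is $\rho^*$. In particular, \eqref{eq:MA} has at most one solution with $\int p=0$.

\emph{Step 2: existence.}
For $\varepsilon=0$ this is the regularity theorem. For $\varepsilon>0$ we follow the bootstrap of \cite{GGV}. By $c$-transforms and the Arzel\`a--Ascoli theorem, $J_\Lambda$ has a Lipschitz maximizer on the convex set of continuous pairs with $\varphi+\psi\le c$. The first-order condition says that $\varphi,\psi$ are Kantorovich potentials for the probability densities proportional to $e^{-\varepsilon\varphi}\mu$ and $e^{-\varepsilon\psi}\nu$. Repeated use of the regularity theorem shows that they are smooth and that $p=-\varphi$ solves \eqref{eq:MA}.

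\emph{Step 3: $\Lambda$ bounded away from zero.}
The linearization of \eqref{eq:MA} has the form
\[
(\dot p,\dot q)\mapsto\operatorname{tr}\big((I+D^2p)^{-1}D^2\dot p\big)+B\cdot\nabla\dot p-2\varepsilon\dot p-\dot q
\]
with $B$ smooth. It is Fredholm of index zero from $\{\dot p\in C^{n+2,a}:\int\dot p=0\}\times\R$ to $C^{n,a}$. Let $(\dot p,\dot q)$ be in its kernel. If $\varepsilon>0$, the maximum principle gives $\dot p+\dot q/(2\varepsilon)=0$. If $\varepsilon=0$, evaluation at the extrema of $\dot p$ gives $\dot q=0$, and the strong maximum principle makes $\dot p$ constant. In both cases the kernel is trivial.

By the implicit function theorem and uniqueness, $p$ depends smoothly on $\varepsilon\in[0,\infty)$ in every $C^n$. Taylor expansion at $\varepsilon=0$ gives (iii). For any $\Lambda_1>0$, compactness of $[0,1/\Lambda_1]$ and the identity $\partial_\Lambda=-\varepsilon^2\partial_\varepsilon$ give uniform $L$-regularity and (i) on $[\Lambda_1,\infty)$.

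\emph{Step 4: small $\Lambda$.}
Take $q=0$ and $p=\Lambda F$ with $F=\ell+G$. Then \eqref{eq:MA} becomes
\begin{equation}\label{eq:G}
(2-\Lambda\Delta)G=\Lambda\Delta\ell+\mathcal R_\Lambda(\ell+G),
\end{equation}
where
\[
\mathcal R_\Lambda(F)=\big[\log\det(I+\Lambda D^2F)-\Lambda\Delta F\big]+\big[\log\nu(\id+\Lambda\nabla F)-\log\nu\big]-\tfrac\Lambda2|\nabla F|^2 .
\]
Fix $n$ with $H^n\subset C^{s+6}$. The norm $\norm G_*=\norm{(2-\Lambda\Delta)G}_{H^n}$ controls $\norm G_{H^n}+\sqrt\Lambda\norm G_{H^{n+1}}+\Lambda\norm G_{H^{n+2}}$. At $G=0$, the right side of \eqref{eq:G} has $H^n$ norm at most $C_0\Lambda$. On the ball $\norm G_*\le3C_0\Lambda$, the function $F$ is bounded in $H^{n+2}$. So on this ball, for small $\Lambda$,
\[
\norm{D\mathcal R_\Lambda(F)\dot G}_{H^n}\le C\Lambda^2\norm{\dot G}_{H^{n+2}}+C\Lambda\norm{\dot G}_{H^{n+1}}\le C\sqrt\Lambda\norm{\dot G}_*\le\tfrac12\norm{\dot G}_* .
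\]
The contraction principle gives a solution in the interior of the ball. It is $C^1$ in $\Lambda$ by the implicit function theorem, and
\[
(2-\Lambda\Delta-D\mathcal R_\Lambda(F))\,\partial_\Lambda F=\Delta F+(\partial_\Lambda\mathcal R_\Lambda)(F).
\]
The right side is bounded in $H^n$, hence so is $\partial_\Lambda F$. Since $T_\Lambda=\id+\Lambda\nabla F$, $b_1\propto e^{G}\sqrt{\mu\nu}$ and $b_2=(T_\Lambda)_\#b_1$, we obtain $L$-regularity, (i) and (ii) for small $\Lambda$.
\end{proof}

\subsection{Stability Estimate}

We compare a graph solution with a \emph{reference curve}, by which we mean a curve $(\bar T,\bar\rho_1,\bar\rho_2)$ of $L$-regular states that is $C^1$ in $\tau$ with values in $C^{s+3}$. Let $M=D\bar T$, and let $\bar u,\bar w$ be the velocities \eqref{eq:vel} of the reference at the weight $\Lambda(\tau)$ of the solution. The reference need not solve \eqref{eq:fast}. Its residuals are
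\[
R_0=\partial_\tau\bar T+M\bar u-\bar w\circ\bar T,\qquad R_1=\partial_\tau\log\bar\rho_1+\dv_{\bar\rho_1}\bar u,\qquad R_2=\partial_\tau\log\bar\rho_2+\dv_{\bar\rho_2}\bar w .
\]
Put $R=\sum_i\norm{R_i}_{H^s}$, and let $v$ be the sum of the $C^{s+1}$ norms of $\bar u$, $\bar w$, $\partial_\tau\bar T$ and $\partial_\tau\log\bar\rho_1$. We measure the distance to the reference by
\begin{equation}\label{eq:Z}
Z=\sqrt{1+\Lambda}\,\Big(\Lambda^{-1/2}\norm{T-\bar T}_{H^s}+\sum_{i=1}^2\norm{\log(\rho_i/\bar\rho_i)}_{H^s}\Big),
\end{equation}
and write $\lambda=\min\{1,\Lambda\}$.

\begin{proposition}[Uniform stability]\label{prop:stab}
For every $L$ there are $\delta,\kappa,C>0$, independent of $\Lambda$ and $\beta\ge0$, with the following property. Given a graph solution and a reference curve, there is a continuous function $z$ with $C^{-1}Z\le z\le CZ$ such that, on every interval where $Z\le\delta$,
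\begin{equation}\label{eq:stab}
z'\le\Big(-\kappa\lambda+\frac{\Lambda'}{2(1+\Lambda)}+Cv\Big)z+C\,\frac{1+\Lambda}{\sqrt\Lambda}\,R
\end{equation}
in the sense of distributions.
\end{proposition}

\begin{proof}
Write $\ip\cdot\cdot$ and $\norm\cdot$ for the inner product and norm of $L^2(\bar\rho_1)$. Put $\Dv=\dv_{\bar\rho_1}$, which is minus the adjoint of $\nabla$. Since $\bar T_\#\bar\rho_1=\bar\rho_2$, every vector field $a$ satisfies
\begin{equation}\label{eq:nat}
(\dv_{\bar\rho_2}a)\circ\bar T=\Dv\big(M^{-1}(a\circ\bar T)\big).
\end{equation}
Constants in this proof do not depend on $\delta$, once it is small.

\emph{Step 1: the perturbation equations.}
Define
\[
h=T-\bar T,\quad \theta=\bar T^{-1}\circ T,\quad k=\theta^{-1}-\id,\quad f=\log\frac{\rho_1}{\bar\rho_1},\quad g=\Big(\log\frac{\rho_2}{\bar\rho_2}\Big)\circ\bar T .
\]
The $H^s$ norms of $h,f,g$ are at most $C\delta$, and those of $\theta-\id$ and $k$ are at most $C\norm h_{H^s}$. Because $M$ is symmetric,
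\[
U:=u-\bar u=h-\Lambda\nabla f,\qquad W:=(w-\bar w)\circ\bar T=k-\Lambda M^{-1}\nabla g .
\]
From \eqref{eq:fast}, \eqref{eq:nat} and the definition of the residuals,
\begin{align}
\partial_\tau h&=-MU+W\circ\theta-(U\cdot\nabla)h+F_0,\label{eq:h}\\
\partial_\tau f&=-\Dv U-U\cdot\nabla f+F_1,\label{eq:f}\\
\partial_\tau g&=-\Dv(M^{-1}W)-M^{-1}W\cdot\nabla g+F_2,\label{eq:g}
\end{align}
where
\begin{gather*}
F_0=-(\bar u\cdot\nabla)h+\bar w\circ T-\bar w\circ\bar T-R_0,\qquad F_1=-\bar u\cdot\nabla f-R_1,\\
F_2=-M^{-1}(\bar w\circ\bar T-\partial_\tau\bar T)\cdot\nabla g-R_2\circ\bar T .
\end{gather*}
The unknowns satisfy two constraints. First, $k\circ\theta=\bar T^{-1}(\bar T)-\bar T^{-1}(\bar T+h)$. Second, the Jacobian equations of $T$ and $\bar T$ give
\[
f-g\circ\theta=\log\bar\rho_2(\bar T+h)-\log\bar\rho_2(\bar T)+\log\det(I+M^{-1}Dh).
\]
We expand both to first order in $h$ and apply \eqref{eq:nat} to $a=h\circ\bar T^{-1}$. This yields
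\begin{equation}\label{eq:con}
\begin{gathered}
k\circ\theta=-M^{-1}h+G_0,\qquad f-g\circ\theta=\Dv(M^{-1}h)+G_1,\\
\norm{G_0}_{H^s}+\norm{G_1}_{H^{s-1}}\le C\norm h_{H^s}^2 .
\end{gathered}
\end{equation}

\emph{Step 2: differentiating the constraints.}
For $0\le j\le s$ set
\[
\Dc_j=\norm h_{H^j}^2+\Lambda^2\norm f_{H^{j+1}}^2+\Lambda^2\norm g_{H^{j+1}}^2,
\]
with $\Dc_{-1}=0$ and $\Dc=\Dc_s$. Linear and quadratic errors will be measured by
\[
\mathsf e_j=\Dc_{j-1}^{1/2}+\delta\Dc^{1/2},\qquad \Ec_j=(\Dc_j\Dc_{j-1})^{1/2}+\delta\Dc .
\]
Let $|\alpha|\le j$ and write $h_\alpha=\partial^\alpha h$, and likewise for the other unknowns. Commuting $\partial^\alpha$ with a coefficient of the reference lowers the order by one, and produces no term when $j=0$. Thus \eqref{eq:con} and \eqref{eq:comp} give
\begin{align}
k_\alpha\circ\theta&=-M^{-1}h_\alpha+O_{L^2}(\mathsf e_j),\label{eq:a}\\
U_\alpha=h_\alpha-\Lambda\nabla f_\alpha,\qquad W_\alpha&=k_\alpha-\Lambda M^{-1}\nabla g_\alpha+O_{L^2}(\mathsf e_j),\label{eq:b}\\
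\Dv(M^{-1}h_\alpha)&=f_\alpha-g_\alpha\circ\theta+O_{H^{-1}}(\mathsf e_j).\label{eq:c}
\end{align}
In \eqref{eq:c}, the commutator has order at most $j$ and so maps $H^{j-1}$ to $H^{-1}$. The composition error there is at most $C\norm h_{H^s}\norm g_{H^s}\le C\delta\Dc^{1/2}$; we take the small factor from $g$, so no power of $\Lambda$ appears.

It follows that $k,U,W$ have $H^j$ norm at most $C(\Dc_j^{1/2}+\delta\Dc^{1/2})$. Also, $\Lambda f_\alpha$ and $\Lambda g_\alpha$ have $H^1$ norm at most $C\Dc_j^{1/2}$. The product of any of these bounds with $\mathsf e_j$ is $O(\Ec_j)$.

\emph{Step 3: the energy inequality.}
Define
\[
N_j=\frac12\sum_{|\alpha|\le j}\Big(\ip{M^{-1}h_\alpha}{h_\alpha}+\Lambda\norm{f_\alpha}^2+\Lambda\norm{g_\alpha}^2\Big),\qquad Q_j=\sum_{|\alpha|\le j}\big(\norm{U_\alpha}^2+\norm{W_\alpha}^2\big).
\]
Apply $\partial^\alpha$ to \eqref{eq:h}--\eqref{eq:g} and test with $M^{-1}h_\alpha$, $\Lambda f_\alpha$ and $\Lambda g_\alpha$. This is justified by mollification. Indeed $f_\alpha,g_\alpha\in L^2_\tau H^1\cap H^1_\tau H^{-1}$, and $h_\alpha$ solves a transport equation with Lipschitz velocity and source in $L^2_\tau L^2$. Up to $O(\Ec_j)$, the four principal terms are
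\begin{align*}
-\ip{M^{-1}h_\alpha}{\partial^\alpha(MU)}&\approx-\ip{h_\alpha}{U_\alpha},\\
\ip{M^{-1}h_\alpha}{\partial^\alpha(W\circ\theta)}&\approx-\ip{k_\alpha\circ\theta}{W_\alpha\circ\theta}\approx-\ip{k_\alpha}{W_\alpha},\\
-\ip{\Lambda f_\alpha}{\partial^\alpha\Dv U}&\approx\ip{\Lambda\nabla f_\alpha}{U_\alpha},\\
-\ip{\Lambda g_\alpha}{\partial^\alpha\Dv(M^{-1}W)}&\approx\ip{\Lambda M^{-1}\nabla g_\alpha}{W_\alpha}.
\end{align*}
The second line uses \eqref{eq:comp}, \eqref{eq:a} and $\theta_\#\bar\rho_1=(1+O(\delta))\bar\rho_1$. In the last two lines the commutators are estimated in $H^{-1}$. By \eqref{eq:b}, the four terms add up to $-\norm{U_\alpha}^2-\norm{W_\alpha}^2+O(\Ec_j)$.

Next consider the nonlinear terms. By \eqref{eq:comm} and integration by parts, $(U\cdot\nabla)h$ contributes at most $C\norm U_{H^s}\norm h_{H^s}^2\le C\delta\Dc$. The term $U\cdot\nabla f$ contributes at most
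\[
C\norm{\Lambda f_\alpha}_{H^1}\norm{U\cdot\nabla f}_{H^{s-1}}\le C\Dc\norm f_{H^s}\le C\delta\Dc,
\]
and $M^{-1}W\cdot\nabla g$ is treated in the same way.

We estimate the transport terms in $F_0,F_1,F_2$ by \eqref{eq:comm} and integration by parts, and we use $\norm{\bar w\circ T-\bar w\circ\bar T}_{H^s}\le Cv\norm h_{H^s}$. The $F_i$, together with the time derivatives of the weights $M^{-1}$ and $\bar\rho_1$, then contribute at most
\[
\mathcal F:=CvN_s+C\sqrt{(1+\Lambda)N_s}\,R .
\]
Since $\Lambda'\ge0$, differentiating the factor $\Lambda$ contributes at most $(\Lambda'/\Lambda)N_j$. Altogether,
\begin{equation}\label{eq:energy}
N_j'\le-Q_j+C\Ec_j+\frac{\Lambda'}{\Lambda}N_j+\mathcal F .
\end{equation}

\emph{Step 4: coercivity.}
Let $\chi=f_\alpha-g_\alpha\circ\theta$. By \eqref{eq:a}, \eqref{eq:b} and $\norm{\theta-\id}_{C^1}\le C\delta$,
\[
U_\alpha-M(W_\alpha\circ\theta)=2h_\alpha-\Lambda\nabla\chi+O_{L^2}(\mathsf e_j).
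\]
Test with $M^{-1}h_\alpha$, integrate by parts, and use \eqref{eq:c} with $\norm{\Lambda\chi}_{H^1}\le C\Dc_j^{1/2}$. We get
\[
\ip{M^{-1}h_\alpha}{U_\alpha-M(W_\alpha\circ\theta)}=2\ip{M^{-1}h_\alpha}{h_\alpha}+\Lambda\norm\chi^2+O(\Ec_j).
\]
The term $\Lambda\norm\chi^2$ is nonnegative and $M^{-1}$ is uniformly positive definite. Hence $\norm{h_\alpha}^2\le CQ_j+C\Ec_j$. Since $\mathsf e_j^2\le C\Ec_j$, equations \eqref{eq:a} and \eqref{eq:b} give the same bound for $\Lambda^2\norm{\nabla f_\alpha}^2$ and $\Lambda^2\norm{\nabla g_\alpha}^2$.

The normalization $\int e^f\d\bar\rho_1=1$ implies $|\int f\d\bar\rho_1|\le C\delta\norm f$. So Poincar\'e's inequality gives $\norm f\le C\norm{\nabla f}$, and likewise for $g$. We conclude that
\begin{equation}\label{eq:coer}
\Dc_j\le CQ_j+C\Ec_j .
\end{equation}

\emph{Step 5: summation.}
By \eqref{eq:energy}, \eqref{eq:coer} and Young's inequality, there are constants $c_1,C_1>0$ with
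\[
N_j'\le-c_1\Dc_j+C_1\Dc_{j-1}+C\delta\Dc+\frac{\Lambda'}\Lambda N_j+\mathcal F .
\]
Let $\eta=c_1/(2C_1)$ and $N=\sum_{j=0}^s\eta^jN_j\asymp N_s$. In the weighted sum the terms $C_1\Dc_{j-1}$ are absorbed, leaving at least $\frac12c_1\eta^s\Dc$ of dissipation. Now choose $\delta$ so small that the terms $C\delta\Dc$ use at most half of this. As $\Dc\ge\lambda N/C$, we obtain
\[
N'\le\Big(-2\kappa\lambda+\frac{\Lambda'}{\Lambda}+Cv\Big)N+C\sqrt{(1+\Lambda)N}\,R .
\]
Set $z^2=(1+\Lambda)N/\Lambda$, so that $z\asymp Z$. The logarithmic derivative of $(1+\Lambda)/\Lambda$ is $\Lambda'/(1+\Lambda)-\Lambda'/\Lambda$, which cancels the singular coefficient $\Lambda'/\Lambda$. Differentiating $\sqrt{z^2+\epsilon}$ and letting $\epsilon\downarrow0$ gives \eqref{eq:stab}.
\end{proof}

We decrease $\delta$ so that $Z\le\delta$ also implies $z\le1$ and positive lower bounds on $\det DT$ and $\frac12-|T-\id|_\infty$. While $Z\le\delta$, we have $K(\rho)\le C$, and hence
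\begin{equation}\label{eq:speed}
0\le\Lambda'\le C\beta .
\end{equation}
By Lemma~\ref{lem:local}, the solution can be continued for as long as $Z\le\delta$.

For frozen $\Lambda$ and the reference $b[\Lambda]$, inequality \eqref{eq:stab} reads $z'\le-\kappa\lambda z$. So the flow of \cite{LSZ} converges exponentially to the minimizer from all nearby graph states.

\subsection{Long-Time Behavior}\label{sec:long}

We first treat initial data near the best-response curve. The next theorem covers every $\beta>0$, provided the initial weight is large enough.

\begin{theorem}[Tracking the best response]\label{thm:track}
There is $\epsilon_1>0$ with the following property. Let $\Lambda(0)=\Lambda_0>0$ and $0<\beta\le\epsilon_1\max\{1,\Lambda_0\}$. Suppose that the initial graph state is at distance $Z\le\epsilon_1$ from $b[\Lambda_0]$, in the sense of \eqref{eq:Z}. Then the graph solution is global and, as $t\to\infty$:
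\begin{enumerate}[(a)]
\item $\Lambda(t)=(\frac32\sigma^2t)^{1/3}+O(1)$.
\item $\norm{T(t)-T^*}_{H^s}=O(t^{-1/3})$ and $\Wass(\rho(t),\rho^*)\asymp t^{-1/3}$.
\item $K(\rho(t))=\dfrac{\sigma^2}{2\Lambda(t)^2}+O(t^{-1})$ and $\displaystyle\iint c\,\d\rho(t)=c^*-\frac{\sigma^2}{\Lambda(t)}+O(t^{-2/3})$.
\end{enumerate}
Moreover, there are $C_0,\kappa_0>0$, depending on a lower bound for $\Lambda_0$ but not on $\beta$, such that for all $t\ge0$:
\begin{enumerate}[(a),start=4]
\item $\Wass(\rho(t),b[\Lambda(t)])+|\dot\Lambda(t)-V(\Lambda(t))|\le C_0\big(e^{-\kappa_0t/\beta}+\beta\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b[\Lambda(\tau)]$ as the reference. By Lemma~\ref{lem:br}, $\bar u=\bar w=0$ and $v+R\le C\Lambda'(1+\Lambda)^{-2}$. So while $Z\le\delta$,
\begin{equation}\label{eq:track}
z'\le-\kappa\lambda z+C\frac{\Lambda'}{1+\Lambda}\big(z+\Lambda^{-1/2}\big).
\end{equation}

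\emph{Step 1: global existence.}
If $\Lambda_0\ge1$, then by \eqref{eq:speed} the last term of \eqref{eq:track} is at most $C\epsilon_1$. Hence $z\le C\epsilon_1$.

If $\Lambda_0<1$, then $\beta\le\epsilon_1\le1$ and the last term is at most $C\Lambda'\lambda^{-1/2}$. Its integral over the initial interval where $\Lambda\le\sqrt\beta$ is at most $C\beta^{1/4}$. After that interval $\lambda\ge\sqrt\beta$, so the term is at most $C\beta\lambda^{-1/2}\le C\beta^{1/4}\lambda$. Hence $z\le z(0)+C\beta^{1/4}$.

In both cases $Z\le\delta/2$ if $\epsilon_1$ is small. By continuity, the solution is global and \eqref{eq:track} holds for all times.

\emph{Step 2: proof of (d).}
With $\lambda_0=\min\{1,\Lambda_0\}$ we have $z'\le-\kappa\lambda_0z+C\beta\lambda_0^{-1/2}$. Thus $z\le e^{-\kappa\lambda_0\tau}+C\beta\lambda_0^{-3/2}$. Clearly $|K(\rho)-V(\Lambda)|\le Cz$. For an $L$-regular state $\bar\rho$, and $\rho_1$ bounded below, we also have
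\begin{equation}\label{eq:W}
\Wass(\rho,\bar\rho)\le\norm{T-\bar T}_{L^\infty}+C\Wass(\rho_1,\bar\rho_1)\le\norm{T-\bar T}_{L^\infty}+C\norm{\rho_1-\bar\rho_1}_{L^2}.
\end{equation}
The second inequality is the Benamou--Brenier bound along the linear interpolation of the densities. So $\Wass(\rho,b[\Lambda])\le Cz$, and (d) follows.

\emph{Step 3: the weight diverges.}
If $V(\Lambda)=0$ for some $\Lambda$, then $b_1=\mu$ and $b_2=\nu$. The equation $u=0$ then forces $T_\Lambda=\id$, contradicting $\mu\ne\nu$. So $V>0$. Suppose that $\Lambda(\tau)\to\Lambda_\infty<\infty$. Then $\Lambda'$ is integrable, and \eqref{eq:track} gives $z\to0$. Therefore $\Lambda'\to\beta V(\Lambda_\infty)>0$, which is impossible. Hence $\Lambda\to\infty$, and $\Lambda'/\Lambda\to0$ by \eqref{eq:speed}.

\emph{Step 4: rates.}
Constants may now depend on $\beta$. If $e^F\mu$ is a probability density and $F$ stays bounded, then
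\begin{equation}\label{eq:KL}
\KL{e^F\mu}{\mu}=\int(Fe^F-e^F+1)\,\d\mu=\tfrac12\int F^2\d\mu+O(\norm F_{L^\infty}^3).
\end{equation}
With Lemma~\ref{lem:br}(iii), this gives $\Lambda'\le C(\Lambda^{-2}+z^2/\Lambda)$. For large $\tau$, inequality \eqref{eq:track} then yields
\[
z'\le-\tfrac\kappa2z+C\Lambda^{-7/2},\qquad (\Lambda^{7/2}z)'\le-\tfrac\kappa4\Lambda^{7/2}z+C .
\]
So $z=O(\Lambda^{-7/2})$, and the solution inherits the expansions of the best response in $H^s$:
\begin{equation}\label{eq:exp}
T=T^*+O(\Lambda^{-1}),\qquad \log\frac{\rho_1}\mu=-\frac{\varphi^*}\Lambda+O(\Lambda^{-2}),\qquad \log\frac{\rho_2}\nu=-\frac{\psi^*}\Lambda+O(\Lambda^{-2}).
\end{equation}
By \eqref{eq:KL}, $\dot\Lambda=K(\rho)=\sigma^2/(2\Lambda^2)+O(\Lambda^{-3})$. Equivalently, $\frac{\d}{\d t}\Lambda^3=\frac32\sigma^2+O(\Lambda^{-1})$. This gives first $\Lambda\asymp t^{1/3}$ and then $\Lambda^3=\frac32\sigma^2t+O(t^{2/3})$. We have proved (a) and the first part of (c).

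The upper bounds in (b) follow from \eqref{eq:exp} and \eqref{eq:W}. For the lower bound,
\[
\operatorname{Lip}(\varphi^*)\,\Wass(\rho,\rho^*)\ge\Big|\int\varphi^*\,\d(\rho_1-\mu)\Big|=\frac1\Lambda\int(\varphi^*)^2\d\mu+O(\Lambda^{-2}).
\]
Finally, the function $c-c^*-\varphi^*-\psi^*$ is nonnegative, vanishes on the graph of $T^*$ and is smooth near that graph. Its integral against $\rho$ is therefore $O(\norm{T-T^*}^2_{L^\infty})=O(\Lambda^{-2})$. By \eqref{eq:exp}, $\int\varphi^*\d\rho_1+\int\psi^*\d\rho_2=-\sigma^2/\Lambda+O(\Lambda^{-2})$. This completes (c).
\end{proof}

The main theorem starts from an explicit coupling, and requires no knowledge of any best response.

\begin{theorem}[Convergence at finite timescale separation]\label{thm:main}
Let Assumption~\ref{as:data} hold, and let $m$ be any smooth positive probability density on $\T^d$. There is $\epsilon_0=\epsilon_0(\mu,\nu,m,s)>0$ such that, for all $\beta,\Lambda_0\in(0,\epsilon_0]$, the min-max flow \eqref{eq:flow} with
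\[
\rho(0)=(\id,\id)_\#m,\qquad \Lambda(0)=\Lambda_0
\]
has a unique global graph solution. This solution converges to the optimal plan $\rho^*$ and satisfies (a)--(d) of Theorem~\ref{thm:track}, with constants that may also depend on $m$.
\end{theorem}

\begin{proof}
We show that an initial layer carries the solution into the region covered by Theorem~\ref{thm:track}.

\emph{Step 1: an approximate solution.}
Let $(m_r)_{r\ge0}$ solve the Fokker--Planck equation $\partial_rm_r=\dv(m_r\nabla\log(m_r/m_*))$ with $m_0=m$. The ratio $m_r/m_*$ evolves by the heat semigroup of the self-adjoint elliptic operator $\dv_{m_*}\nabla$. It therefore stays between its initial extreme values and tends to $1$ in every $C^n$. Define
\[
r(\tau)=\int_0^\tau\Lambda,\qquad \bar\rho_1=m_{r(\tau)},\qquad \bar T=\id+\Lambda\nabla\ell,\qquad \bar\rho_2=\bar T_\#\bar\rho_1 .
\]
There are $\Lambda_1\in(0,1)$ and $L$, independent of $r$, such that this is an $L$-regular reference while $\Lambda\le\Lambda_1$.

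The following expansions hold in every $C^n$, uniformly in $r$. By the definition of $\ell$, we have $\bar u=-\Lambda\nabla\log(m_r/m_*)$, so $R_1=0$. Since $\bar T^{-1}=\id-\Lambda\nabla\ell+O(\Lambda^2)$ and $\log\bar\rho_2=\log m_r+O(\Lambda)$,
\[
\bar w=-\Lambda\nabla\ell-\Lambda\nabla\log(m_r/\nu)+O(\Lambda^2)=\bar u+O(\Lambda^2).
\]
Thus $R_0=\Lambda'\nabla\ell+O(\Lambda^2)$. The density $\bar\rho_2$ is transported by the field $(\partial_\tau\bar T+M\bar u)\circ\bar T^{-1}=\bar w+R_0\circ\bar T^{-1}$, so $R_2=-\dv_{\bar\rho_2}(R_0\circ\bar T^{-1})$. In summary,
\[
v\le C(\Lambda+\Lambda'),\qquad R\le C(\Lambda^2+\Lambda'),\qquad Z(0)\le C\sqrt{\Lambda_0}.
\]

\emph{Step 2: control of the initial layer.}
Fix $A\ge1$. Consider the maximal initial interval on which $r\le A$, $\Lambda\le\Lambda_1$ and $Z\le\delta$. There, \eqref{eq:speed} gives $(\Lambda^2)'\le C\beta r'$, so
\begin{equation}\label{eq:small}
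\Lambda^2\le\Lambda_0^2+C\beta A .
\end{equation}
Proposition~\ref{prop:stab} gives
\[
z'\le C(\Lambda+\Lambda')z+C\big(\Lambda^{3/2}+\Lambda'\Lambda^{-1/2}\big).
\]
Since $\Lambda$ is nondecreasing,
\[
\int_0^\tau(\Lambda+\Lambda')\le A+1,\qquad \int_0^\tau\big(\Lambda^{3/2}+\Lambda'\Lambda^{-1/2}\big)\le(A+2)\sqrt{\Lambda(\tau)}.
\]
Gr\"onwall's inequality now yields $Z\le C_A\sqrt\Lambda$. If $\epsilon_0$ is small depending on $A$, this bound and \eqref{eq:small} imply $\Lambda\le\Lambda_1/2$ and $Z\le\delta/2$. The solution therefore exists, with these bounds, up to the time $\tau_1\le A/\Lambda_0$ at which $r(\tau_1)=A$.

\emph{Step 3: matching.}
At time $\tau_1$, Lemma~\ref{lem:br}(ii) gives
\[
\norm{\bar T-T_\Lambda}_{H^s}\le C\Lambda,\qquad \norm{\log(\bar\rho_i/b_i[\Lambda])}_{H^s}\le\norm{\log(m_A/m_*)}_{H^s}+C\Lambda .
\]
So the distance \eqref{eq:Z} from the solution to $b[\Lambda(\tau_1)]$ is at most
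\[
C\norm{\log(m_A/m_*)}_{H^s}+C_A\sqrt{\Lambda(\tau_1)},
\]
with $C$ independent of $A$. Choose $A$ so that the first term is at most $\epsilon_1/2$. Then use \eqref{eq:small} to choose $\epsilon_0\le\epsilon_1$ so that the second is too. Theorem~\ref{thm:track}, applied from time $\tau_1$, gives global existence and (a)--(c).

It also gives (d) for $\tau\geq\tau_1$. On $[0,\tau_1]$ the left side of (d) is bounded, and $\tau_1\le A/\Lambda_0$ independently of $\beta$. So (d) holds for all $t\geq0$ after enlarging $C_0$.
\end{proof}

\subsection{Best-Response Dynamics for General Costs}

We return briefly to $\beta=0$ in the Euclidean setting of \cite{CHBM}. The proof given there uses a formula for the product $b_1(x)b_2(y)$ \cite[Lemma 3.4]{CHBM}. That formula is an Euler--Lagrange condition and is valid only $b[\Lambda]$-almost everywhere; holding everywhere, it would force $e^{-c/\Lambda}$ to factorize. The argument below avoids the formula, does not assume a unique minimizer, and improves the growth bound. In this generality we claim only narrow convergence to the set of optimal plans.

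\begin{proposition}[General costs]\label{prop:general}
Let $c:\R^{d_x}\times\R^{d_y}\to[0,\infty)$ be lower semicontinuous with $c\in L^1(\mu\otimes\nu)$, and minimize $E$ over all probability measures. Then $V$ is well defined, and $\dot\Lambda=V(\Lambda)$ has a unique global solution for each $\Lambda(0)>0$. Any selection of best responses $b[\Lambda(t)]$ is tight, its limit points as $t\to\infty$ are optimal plans, and $\Lambda(t)=o(\sqrt t)$. If $c\in L^2(\mu\otimes\nu)$, then $\Lambda(t)=O(t^{1/3})$.
\end{proposition}

\begin{proof}
The sublevel sets of $K$ are narrowly compact, and both terms of $E$ are lower semicontinuous. So minimizers exist. Their marginals are unique by strict convexity of the KL divergence. The minimum $E_d(\Lambda)\le c^*$ is concave, hence continuous, and $V(\Lambda)$ is a supergradient. Thus $V$ is nonincreasing, and $V\le c^*/\Lambda$. If $\Lambda_n\to\Lambda>0$, lower semicontinuity of both terms and convergence of their sum show that limit points of $b[\Lambda_n]$ are minimizers and that $V(\Lambda_n)\to V(\Lambda)$.

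As $V$ is continuous, nonnegative and nonincreasing, the ODE has a unique global solution. Whether or not $\Lambda(t)$ is bounded, $V(\Lambda(t))\to0$. Since $\iint c\,\d b\le c^*$, all limit points are optimal and $\iint c\,\d b\to c^*$. Hence $\Lambda\dot\Lambda=E_d-\iint c\,\d b\to0$, which gives $\Lambda=o(\sqrt t)$.

Because $c$ is finite and in $L^1(\mu\otimes\nu)$, there are integrable $\varphi,\psi$ with $\varphi+\psi\le c$ and with equality almost everywhere for an optimal plan \cite[Theorem 6.1.5]{AGS}. Suppose $c\in L^2(\mu\otimes\nu)$. Freezing one variable shows that $\varphi_+,\psi_+\in L^2$. Under the optimal plan, $\varphi_-\le\psi_+$ and $\psi_-\le\varphi_+$, so $\varphi,\psi\in L^2$.

Truncating both potentials to $[-\Lambda,\Lambda]$ preserves the constraint, since $c\ge0$. Apply \eqref{eq:gibbs} to the truncations, and use $e^{-a}\le1-a+a^2$ for $|a|\le1$. This gives
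\[
E_d(\Lambda)\ge c^*-\frac2\Lambda\big(\norm\varphi_{L^2(\mu)}^2+\norm\psi^2_{L^2(\nu)}\big).
\]
Therefore $\frac\Lambda2V(\Lambda)\le E_d(\Lambda)-E_d(\Lambda/2)\le C/\Lambda$. So $\Lambda^2\dot\Lambda$ is bounded, and $\Lambda=O(t^{1/3})$.
\end{proof}

\section{Consequences for Numerical Implementation}\label{sec:disc}

\paragraph{Estimating the cost.}
By Theorem~\ref{thm:track}(c), the transport cost and the energy both underestimate $c^*$ by an amount of order $t^{-1/3}$. The leading error cancels in a combination of quantities that the method already computes:
\[
\iint c\,\d\rho(t)+2\Lambda(t)K(\rho(t))=c^*+O(t^{-2/3}).
\]

\paragraph{Initialization.}
The choice $m=(\mu+\nu)/2$ in Theorem~\ref{thm:main} is the law of the particles initialized in \cite{CHBM} when the added noise is zero. Convergence from arbitrary couplings cannot be expected, even for strongly log-concave marginals. On $\R$, take $c=\frac12|x-y|^2$ and $\mu=\nu=\mathcal N(0,1)$, so that $c^*=0$. The coupling $\rho=(\id,-\id)_\#\mathcal N(0,a)$ solves \eqref{eq:flow} when
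\[
\beta\dot a=2\Lambda-2(\Lambda+2)a,\qquad \dot\Lambda=a-1-\log a .
\]
Here $a\ge\min\{a(0),\Lambda_0/(\Lambda_0+2)\}$ for all times. So the cost $2a$ stays away from $c^*$ for every $\beta$.

With $\Lambda$ frozen, $a=\Lambda/(\Lambda+2)$ is a steady state which is not a minimizer. This contradicts \cite[Theorem 3.3]{CHBM}. The convexity argument behind that theorem treats the projection of an optimal coupling of two joint laws as an optimal coupling of their marginals, which it need not be. For instance, let $X,Y$ be independent standard Gaussians. Along the geodesic $r\mapsto\operatorname{Law}(X+rY,Y+rX)$, the marginal entropy $\int\rho_1\log\rho_1$ equals $-\frac12\log(1+r^2)$ up to a constant, and is strictly concave near $r=0$.

\paragraph{Open questions.}
The threshold $\epsilon_0$ is not explicit, because the proof uses compactness of the best-response curve. Theorem~\ref{thm:main} concerns the continuum flow on the torus, with initial data on a graph. Unbounded domains, initial couplings with a density, the reverse KL penalty and the particle discretization of \cite{CHBM} are not covered.

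\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{AHT} S. Angenent, S. Haker, A. Tannenbaum. Minimizing flows for the Monge--Kantorovich problem. \emph{SIAM J. Math. Anal.} \textbf{35}, 2003.
\bibitem{Bon} N. Bonnotte. From Knothe's rearrangement to Brenier's optimal transport map. arXiv:1205.1099.
\bibitem{CMMS} C. Canc\`es, D. Matthes, I. Medina, B. Schmitzer. Continuum of coupled Wasserstein gradient flows. arXiv:2411.13969.
\bibitem{CGS} G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. arXiv:0810.4153.
\bibitem{CLP} G. Conforti, D. Lacker, S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598.
\bibitem{CHBM} L. Conger, F. Hoffmann, R. Baptista, E. Mazumdar. Computing optimal transport plans via min-max gradient flows. arXiv:2504.16890.
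\bibitem{CE} D. Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I} \textbf{329}, 1999.
\bibitem{GGV} T. Gallou\"et, R. Ghezzi, F.-X. Vialard. Regularity theory and geometry of unbalanced optimal transport. arXiv:2112.11056.
\bibitem{Hop} F. Hoppensteadt. Singular perturbations on the infinite interval. \emph{Trans. Amer. Math. Soc.} \textbf{123}, 1966.
\bibitem{IKT} H. Inci, T. Kappeler, P. Topalov. On the regularity of the composition of diffeomorphisms. \emph{Mem. Amer. Math. Soc.} \textbf{226}, 2013.
\bibitem{KSW} Y.-H. Kim, J. Streets, M. Warren. Parabolic optimal transport equations on manifolds. arXiv:1008.3824.
\bibitem{KM} S. Klainerman, A. Majda. Singular limits of quasilinear hyperbolic systems with large parameters and the incompressible limit of compressible fluids. \emph{Comm. Pure Appl. Math.} \textbf{34}, 1981.
\bibitem{LMS} M. Liero, A. Mielke, G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} \textbf{211}, 2018.
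\bibitem{LSZ} S. Liu, H. Sun, H. Zha. Approximating the optimal transport plan via particle-evolving method. arXiv:2105.06088.
\bibitem{NN} H. Q. Nguyen, T. T. Nguyen. On global stability of optimal rearrangement maps. arXiv:1901.02964.
\bibitem{SMG} M. Sadr, P. Mohajerin Esfahani, H. Gorji. Optimal transportation by orthogonal coupling dynamics. arXiv:2410.08060.
\bibitem{SZ} N. Sauldubois, X. Zhang. Projected McKean--Vlasov dynamics for entropic weak optimal transport. arXiv:2605.30560.
\bibitem{Tay} M. E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}, Chapter 13. 2nd ed., Springer, 2011.
\bibitem{YZ} J. Yang, Y. Zhang. Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497.
\end{thebibliography}

\end{document}
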